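# Testing Low-Rank Distributions Before the Onset of Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jain and Orlitsky showed that in five common latent-variable models, learning a $k\times k$ matrix of rank $r$ to normalized $L_1$ distance $\epsilon$ takes about $kr/\epsilon^2$ observations. We ask how many are needed just to tell whether two such matrices differ.

For distributions, Poisson parameters, and Binomial parameters, the answer is
$$\Theta\Big(\frac{k\,r^{1/3}}{\epsilon^{4/3}}+\frac{k}{\epsilon^2}\Big)$$
for every rank $2\le r\le k$. A polynomial-time test attains it without knowing $r$. The other two models behave differently: the exponent of $r$ is $1/2$ for collaborative filtering and $1$ for Bernoulli parameters. The proofs use a weak estimate of the matrix that is available long before learning is possible, and a low-rank sign matrix that looks fully random when sparsely observed.

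## 1 Introduction

### 1.1 Motivation

Counts of pairs over a large domain are often modeled by a low-rank matrix. Jain and Orlitsky [JO20] treated five such models together. Up to logarithms, they learn each from as few observations as an unstructured array of $kr$ numbers requires.

Often the question is only whether the matrix has changed. We ask how much data that takes, and whether the five models still agree. Each has a natural two-sample version.

**Distribution matrices.** Word–document pairs are drawn independently from two topic models. Are the models the same?

**Poisson parameters.** The purchases of product $j$ by customer $i$ are independent Poisson counts. Have their means moved since last year?

**Binomial parameters.** Each gene pair is counted in $t\ge2$ independent trials. Do two populations have the same success probabilities?

**Collaborative filtering.** Independent ratings in $[0,1]$ are each reported with probability $p$, and otherwise recorded as $0$. Have the mean ratings changed?

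**Bernoulli parameters.** Two graphs have independent edges. Do their edge probabilities agree?

### 1.2 Unified formulation

We observe independent matrices $X$ and $Y$ with means $A$ and $B$. Both means are nonnegative $k\times k$ matrices of rank at most $r$, with entry sums at most a known $n\ge1$. A test *succeeds* if, with probability at least $2/3$, it accepts when $A=B$ and rejects when
$$\|A-B\|_1:=\sum_{i,j}|A_{ij}-B_{ij}|\ge\epsilon n .$$

Write $P=A/n$ and $Q=B/n$. For distribution matrices these are the two distributions, and $n$ is the sample size. For collaborative filtering $n=pk^2$, so $\epsilon$ is the average absolute change in a mean rating. We take $n\le tk^2$ for Binomial parameters and $n\le k^2$ for Bernoulli parameters.

In the first three models a pair can be seen more than once, and we call them the *count models*. For distribution matrices and Poisson parameters we also allow a larger reference sample, $\mathbb EX=mP$ with $m\ge n$. Elsewhere $m=n$.

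Throughout, $k\ge20$, $2\le r\le k$, and $0<\epsilon\le1/400$. The constants $c,C$, and those hidden in asymptotic notation, are absolute.

### 1.3 Background, main results and techniques

Take $m=n$ and constant $\epsilon$. Ignoring the rank, two distributions can be compared with $O(k^{4/3})$ samples [CDVV14]. Learning both takes $O(kr\log^2r)$ [JO20]. From below, embedding an array of $kr$ numbers gives $\Omega((kr)^{2/3})$, and rank two already requires $\Omega(k)$ [HKKV18]. None of these bounds is tight for intermediate ranks. At $r=\sqrt k$, for example, they leave the range from $k$ to $k^{4/3}$, and the answer is $k^{7/6}$.

Define
$$\nu:=\frac{k}{\epsilon^2}\sqrt{1+\frac{kr}{m}} .$$
We begin with the lower bound.

**Theorem 1.** *In each count model, no test succeeds if $n\le c\nu$.*

An efficient algorithm, the *Envelope Test*, matches it.

**Theorem 2.** *In each count model, the Envelope Test runs in polynomial time and succeeds if $n\ge C\nu$. It is not given $r$, and it succeeds even if $B$ has arbitrary rank.*

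For $m=n$, solving for $n$ gives the sample complexity $\Theta(kr^{1/3}/\epsilon^{4/3}+k/\epsilon^2)$. The remaining two models are polynomially harder in $r$.

**Theorem 3.** *In collaborative filtering, no test succeeds if $n\le ck\sqrt r/\epsilon^2$. If $n\ge Ck\sqrt r/\epsilon^2$ and $r\le\epsilon^2k/8$, a polynomial-time test succeeds.*

Up to a constant, the condition on $r$ says that the learning bound $kr/\epsilon^2$ is below the number of entries.

**Theorem 4.** *For Bernoulli parameters, no test succeeds if $n\le c(kr/\epsilon+k\sqrt r/\epsilon^2)$. If $n\ge Ckr/\epsilon^2$, a polynomial-time test succeeds.*

Theorem 4 is tight in $k$ and $r$. We do not determine its dependence on $\epsilon$.

Two constructions underlie these results.

**Theorem 5 (informal, see Section 3).** From $m\ge k$ observations we can compute a positive matrix $w$ of constant total mass with $\sum P_{ij}^2/w_{ij}=O(1+kr/m)$.

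This is informative even when $m\ll kr$. Weighting collisions by $1/w$ reduces their noise by exactly the amount that Theorem 2 needs.

**Lemma 6 (informal, see Section 5).** Some random sign matrix of rank at most $r$, used as a relative perturbation of size $\epsilon$, cannot be told from independent signs with $ck\sqrt r/\epsilon^2$ observations.

We may therefore prove the lower bound for independent signs, and then substitute the low-rank ones.

### 1.4 Implications and related work

Huang, Kakade, Kong, and Valiant [HKKV18] showed that at constant rank at least two, both testing and learning need order $k$ samples. They asked when structure leaves testing easier than learning. For low-rank distributions and constant $\epsilon$, testing saves a factor of order $r^{2/3}$. The formula for $\nu$ also gives the onset of learning a second meaning: a larger reference sample helps until $m\approx kr$, and beyond that only by a constant factor.

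At $r=k$, Theorems 1 and 2 recover the optimal unstructured bounds for equal [CDVV14] and unequal [BV15, DK16] sample sizes. Two of our ideas come from that literature. Reweighting the domain before an $L_2$ test is the approach of Diakonikolas and Kane [DK16]. Hiding a perturbation behind shared heavy elements goes back to [BFRSW13, Val11]. Our work is to find weights that exploit the rank, and hard instances that respect it. Optimal closeness tests are also known for structured distributions on ordered domains [DKN15], a different kind of assumption.

For learning, [CKT24] gives a rank-adaptive estimator with logarithmic losses. Our estimator uses the degree weights and the Grothendieck–Pietsch factorization of [LLV17, JO20], together with Lewis's change of density [Lew78].

For graphs with no rank constraint, [GGCL20] found a separation between observing one graph per model and observing two. Signed cycle counts of the difference of two graphs were analyzed in [JKLM25], and the upper bound in Theorem 3 uses that statistic.

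Analogues of Lemma 6 are known for Gaussian latent vectors [BBH21, GPS26]. Their inner-product matrices have unbounded entries, and thresholding the entries destroys the rank. We need boundedness and exact low rank together.

### 1.5 Arrangement of the paper

Section 2 sets notation and splits the data. Section 3 constructs the weights $w$. Section 4 describes the tests, and Section 5 the hard instances. The appendices contain the remaining proofs.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|G\|_{\infty\to2}=\max_{\|x\|_\infty\le1}\|Gx\|$. The rows and columns of $G$ are $G_{i*}$ and $G_{*j}$, and $e$ denotes an entry $(i,j)$. Let $D_a$ be the diagonal matrix with diagonal $a$. For positive vectors $a,b$, put
$$\|G\|_{a,b}=\|D_a^{-1/2}GD_b^{-1/2}\|_F .$$
For probability laws, $\chi^2(\mathsf P\|\mathsf Q)=\sum(\mathsf P-\mathsf Q)^2/\mathsf Q$. Total variation distance is at most $\sqrt{\chi^2}$, and $1+\chi^2$ multiplies over independent coordinates.

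### 2.2 A common framework

Call a random matrix *admissible* if its entries are independent and each is Poisson or a sum of independent $[0,1]$-valued variables. Every entry then has variance at most its mean. By the Chernoff bound, a sum of entries with mean $\mu$ falls below $\mu/2$ with probability at most $e^{-\mu/8}$.

In each count model we split the data into:

- an admissible *pilot* $X^0$ with mean $m'P$;
- a set $E$ of entries and, for each $e\in E$, counts $X^1_e,X^2_e$ with mean $n'P_e$ and $Y^1_e,Y^2_e$ with mean $n'Q_e$.

Here $m'\in[m/6,m]$ and $n'\in[n/6,n]$ are known. Given $X^0$ and $E$, the counts are independent, with variances at most their means. If $\|P-Q\|_1\ge\epsilon$, we also have
$$\sum_{e\in E}|P_e-Q_e|\ge\epsilon/4. \tag{1}$$
The split fails with probability $O(1/(\epsilon n))$.

For Poisson parameters, use thinning. For distribution matrices, use disjoint subsamples of independent sizes $\mathrm{Poi}(m/6)$ and $\mathrm{Poi}(n/6)$. Enough samples are available except with probability $O(1/n)$. For Binomial parameters, assign each entry's successes to uniformly random distinct trials. If $t\ge3$, use three groups of $\lfloor t/3\rfloor$ trials. In all these cases $E$ contains every entry.

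If $t=2$, put each entry in $E$ independently with probability $1/2$. Let $X^0_e=X_e/2$ outside $E$ and $X^0_e=0$ inside it. Inside $E$, use the two trials separately. The sum $\sum_E|A_e-B_e|$ has mean $\|A-B\|_1/2$ and variance at most its mean, so Chebyshev's inequality gives (1).

## 3 An envelope for the reference matrix

The noise in a collision count weighted by $1/w$ is governed by $\sum P_e^2/w_e$. Weights built from the marginals alone can leave this sum as large as $r$, as a matrix with $r$ equal diagonal blocks shows. The next theorem reduces it in proportion to the number of observations per row. We call $w$ an *envelope* for $P$.

**Theorem 5.** *Let $X$ be admissible with mean $mP$, where $m\ge k$, $\|P\|_1\le1$, and $P$ has rank at most $r$. From $X$ and $m$ one can compute in polynomial time matrices $w$ and $\widehat P$ such that, with probability at least $0.96$,*
$$\min_e w_e\ge\frac1{k^2},\qquad \|w\|_1\le C_2,\qquad \sum_e\frac{P_e^2}{w_e}\le C_2\Big(1+\frac{kr}m\Big),$$
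*and $\|P-\widehat P\|_1\le C_2\sqrt{kr/m}$. Here $C_2$ is an absolute constant.*

The algorithm chooses row weights $a$ and a smoothing matrix $T$ together. The constant $C_1$ is fixed in Appendix A.

**Algorithm Envelope**

1. Set $b_j=m/k+\|X_{*j}\|_1$.
2. Over $T\in\mathbb R^{k\times k}$, $a\in\mathbb R^k$, and $u\in\mathbb R$, minimize $u$ subject to $a_i\ge1/k$, $\sum_i a_i\le3$, and
$$\|D_a^{-1/2}(I-T)XD_b^{-1/2}\|^2\le C_1k, \tag{2}$$
$$\|D_a^{-1/2}(I-T)\|^2\le k, \tag{3}$$
$$\|D_a^{-1/2}T_{*i}\|^2\le u\quad\text{for all } i. \tag{4}$$
3. Let $L$ be the projection of $TX$ onto $\{L\ge0:\|L\|_1\le m\}$ in the norm $\|\cdot\|_{a,b}$.
4. Return $\widehat P=L/m$ and $w=(ab^\top+L)/m$.

Step 2 is a semidefinite program, and $T=I$ is always feasible. For example, (2) is equivalent to
$$\begin{pmatrix}D_a&(I-T)X\\ X^\top(I-T)^\top&C_1kD_b\end{pmatrix}\succeq0,$$
and (3) and (4) have the same form. The analysis tolerates constant-factor slack in the upper constraints and in $u$, as well as a unit error in the projection. Polynomial-time approximate solutions therefore suffice.

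Constraints (2) and (3) make $T$ preserve the signal, and (4) limits how much noise it passes. Appendix A shows that the optimum has $u\le r$ and proves the theorem.

## 4 Testing algorithms

**The Envelope Test.** Split the data as in Section 2.2 and compute $w$ from the pilot. Reject if
$$S:=\sum_{e\in E}\frac{(X^1_e-Y^1_e)(X^2_e-Y^2_e)}{n'^2\,w_e}>\frac{\epsilon^2}{32C_2}.$$
When $A=B$, this statistic has mean zero and standard deviation $O\big(\frac kn\sqrt{1+kr/m}\big)$. When they are far apart, its mean is $\Omega(\epsilon^2)$. Appendix B.1 proves Theorem 2.

**Collaborative filtering.** Each entry is now seen at most once, so four-cycles replace collisions. With $Z=X-Y$ and $d=pk$, reject if
$$S_4:=\sum_{i\ne i',\,j\ne j'}Z_{ij}Z_{ij'}Z_{i'j}Z_{i'j'}>\frac{\epsilon^4d^4}{8r}.$$
Appendix B.2 proves the upper bound in Theorem 3.

**Bernoulli parameters.** Apply Theorem 5 to both observations, and reject if $\|\widehat P-\widehat Q\|_1>\epsilon/2$. For $n\ge Ckr/\epsilon^2$, both estimates have error below $\epsilon/4$ with probability at least $0.92$. This proves the upper bound in Theorem 4.

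## 5 Hard instances

### 5.1 Low-rank signs that look independent

Fix $1\le\rho\le k$ and let $q=\lceil2k/\rho\rceil$. Give rows $1,\dots,k$ labels $\ell_i\in[\rho]$ in turn, each chosen uniformly among the labels used fewer than $q$ times so far. At least $\rho/2$ labels are always available. With independent uniform signs $s_i$ and $y_{\ell j}$, define
$$\Sigma_{ij}=s_i\,y_{\ell_i j}.$$
This matrix has rank at most $\rho$, and its entries are pairwise uncorrelated.

**Lemma 6.** *Suppose the entries of a sign matrix are observed independently, entry $e$ having law $\mathsf Q_e^+$ or $\mathsf Q_e^-$ according to its sign. There is an absolute $c_0>0$ such that, if*
$$\eta_e:=\sum\frac{(\mathsf Q_e^+-\mathsf Q_e^-)^2}{2(\mathsf Q_e^++\mathsf Q_e^-)}\le\frac{c_0\sqrt\rho}{k}\quad\text{for all } e,$$
*then the observations of $\Sigma$ are within total variation $0.1$ of those of a matrix of independent uniform signs.*

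Appendix C gives the proof.

### 5.2 Models that see each entry once

*Lower bound in Theorem 3.* Use binary ratings. Let the reference means be $1/2$ and the new means be $1/2+\epsilon\Sigma_e$, with $\rho=r-1$. Then $\|A-B\|_1=\epsilon n$. Even if the test is told which ratings were reported, $\eta_e=4p\epsilon^2$. With independent signs, the new data would have exactly the law of the reference data. So for $n\le ck\sqrt r/\epsilon^2$, Lemma 6 puts the two hypotheses within total variation $0.1$. ∎

*Lower bound in Theorem 4.* The preceding observations are Bernoulli, which gives the term $k\sqrt r/\epsilon^2$.

For the other term, suppose $k\le n\le kr/(4\epsilon)$. Let $A$ equal $1/2$ on the first $\lfloor n/k\rfloor$ rows and $0$ elsewhere. Form $B$ by replacing the first $\min\{\lfloor n/k\rfloor,r-1\}$ rows with independent fair bits. Then $B$ has rank at most $r$, and
$$\|A-B\|_1\ge\min\{n,kr\}/4\ge\epsilon n .$$
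Yet $Y$ has the same law as $X$. If $n<k$, do the same on $\lfloor n\rfloor$ entries of one row. ∎

### 5.3 Count models

In the count models, even independent signs reveal themselves through extra collisions. We hide these among collisions from a random low-rank background.

Fix $\lambda>0$ and $0<\delta\le1/2$, and put
$$\kappa=\frac mn,\qquad h=\frac{\rho}{8k},\qquad \varphi=\frac{\kappa\lambda}h,\qquad \omega=\delta^2\lambda .$$
Divide the rows into $\rho$ fixed groups of size at most $2k/\rho$. A *cell* is the part of one column that lies in one group.

If $\varphi\le1/2$, make each cell *heavy* independently with probability $\varphi$. Set $A_e=\lambda(1+1/\varphi)$ in heavy cells and $A_e=\lambda$ in the other, *light*, cells. If $\varphi>1/2$, set $A\equiv\lambda$. Either way, $A$ has rank at most $\rho$. A heavy cell receives less than one observation on average, so it cannot be reliably identified.

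Given $A$ and $B$, let $X$ and $Y$ have independent entries with means $\kappa A$ and $B$. The entries are Poisson, or Binomial with $t\ge2$, $\kappa=1$, and $\lambda\le t/2$.

**Lemma 7.** *Let $\mathsf N$ be the law of $(X,Y)$ when $B=A$. Let $\mathsf I$ be its law when $B_e=A_e\pm\delta\lambda$ with independent uniform signs. Both laws are averaged over $A$. Then*
$$1+\chi^2(\mathsf I\|\mathsf N)\le\exp\big(C\min\{1,\varphi\}\,k^2\omega^2\big).$$

For $\lambda\asymp n/k^2$, $\delta\asymp\epsilon$, and $\rho\asymp r$, the exponent is $O(n^2/\nu^2)$. Lemma 6 then replaces the independent signs with $\Sigma$. Appendix D proves Lemma 7 and Theorem 1.

## Appendix A. Proof of Theorem 5

We use two standard results.

*Grothendieck–Pietsch factorization* [LT91, Proposition 15.11; LLV17, Theorem 3.1]. For every real matrix $G$ there is a probability vector $\alpha$ with $G^\top G\preceq\frac\pi2\|G\|_{\infty\to2}^2D_\alpha$.

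*Symmetrization and contraction* [LT91, Lemma 6.3 and Theorem 4.12]. For independent integrable random vectors $z_i$ and independent uniform signs $\varepsilon_i$,
$$\mathbb E\max_{\|y\|\le1}\sum_i|\langle z_i,y\rangle|\le\max_{\|y\|\le1}\sum_i\mathbb E|\langle z_i,y\rangle|+4\,\mathbb E\Big\|\sum_i\varepsilon_iz_i\Big\|. \tag{5}$$

### A.1 Properties of the noise

Let $M=mP$, $N=X-M$, and $\bar b=\mathbb Eb$. Let $\Pi$ be the orthogonal projection onto the row space of $MD_{\bar b}^{-1/2}$, and set $\Theta=D_{\bar b}^{-1/2}\Pi D_{\bar b}^{1/2}$. These two matrices are deterministic, with $M\Theta=M$ and $\|\Pi\|_F^2\le r$.

**Lemma 8.** *For an absolute constant $C_1$, the following hold together with probability at least $0.96$.*

1. $\sum_jb_j\le C_1m$.
2. $ND_b^{-1}N^\top\preceq C_1kD_\alpha$ *for some probability vector $\alpha$.*
3. $\|D_b^{1/2}\Theta D_b^{-1/2}\|_F^2\le C_1r$.
4. $\|N\Theta D_b^{-1/2}\|_F^2\le C_1r$.

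*Proof.* Each part will hold with probability $0.99$ by Markov's inequality. Part 1 follows from $\sum_j\bar b_j\le2m$.

Call column $j$ *low* if $b_j<\bar b_j/2$. A low column has expected sum at least $\bar b_j/2$, and observed sum below half of its expectation. So column $j$ is low with probability at most $e^{-\bar b_j/16}$, and in that case $\|N_{*j}\|_1\le2\bar b_j$. We also have $b_j\ge1$ and $\mathbb E\|N_{*j}\|^2\le\bar b_j$. Splitting on whether the column is low gives
$$\mathbb E\big[\mathbf 1_{j\text{ low}}\|N_{*j}\|_1^2\big]=O(1),\qquad \mathbb E\frac{\bar b_j}{b_j}=O(1),\qquad \mathbb E\frac{\|N_{*j}\|^2}{b_j}=O(1). \tag{6}$$

For part 2, let $z_i$ be the rows of $ND_{\bar b}^{-1/2}$. For $\|y\|\le1$, Cauchy–Schwarz gives
$$\sum_i\mathbb E|\langle z_i,y\rangle|\le\Big(k\sum_{i,j}\frac{M_{ij}y_j^2}{\bar b_j}\Big)^{1/2}\le\sqrt k .$$
Also $\sum_i\mathbb E\|z_i\|^2\le k$. Hence (5) yields $\mathbb E\|D_{\bar b}^{-1/2}N^\top\|_{\infty\to2}\le5\sqrt k$. Moreover,
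$$\|D_b^{-1/2}N^\top\|_{\infty\to2}^2\le2\|D_{\bar b}^{-1/2}N^\top\|_{\infty\to2}^2+\sum_{j\text{ low}}\|N_{*j}\|_1^2 .$$
By (6), the right side is $O(k)$ with probability $0.99$. Now apply the factorization to $G=D_b^{-1/2}N^\top$.

For part 3, the squared $(j,l)$ entry is $\Pi_{jl}^2(b_j/\bar b_j)(\bar b_l/b_l)$. For $j=l$ it equals $\Pi_{jj}^2$. For $j\ne l$, independence of the columns and (6) bound its expectation by $O(\Pi_{jl}^2)$. Sum over $j$ and $l$.

For part 4, condition on column $l$ of $X$. The other columns of $N$ remain independent and centered, so
$$\mathbb E\frac{\|(N\Theta)_{*l}\|^2}{b_l}\le\Pi_{ll}^2\,\mathbb E\frac{\|N_{*l}\|^2}{b_l}+\sum_{j\ne l}\Pi_{jl}^2\,\mathbb E\frac{\bar b_l}{b_l}=O\Big(\sum_j\Pi_{jl}^2\Big).$$
Sum over $l$. ∎

Assume these four properties for the rest of this appendix.

### A.2 The program has value at most $r$

For $z\ge0$ with $\sum_iz_i\le1$, put $a_i=1/k+\alpha_i+z_i$. Let $\Pi_a$ be the orthogonal projection onto the column space of $D_a^{-1/2}M$. The map $z\mapsto\operatorname{diag}(\Pi_a)/r$ is continuous and sends this compact convex set to itself. By Brouwer's theorem it has a fixed point, at which $(\Pi_a)_{ii}\le ra_i$.

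Take this $a$ and $T=D_a^{1/2}\Pi_aD_a^{-1/2}$. Then $TM=M$ and
$$D_a^{-1/2}(I-T)=(I-\Pi_a)D_a^{-1/2}.$$
Constraint (3) follows from $a_i\ge1/k$. The matrix in (2) equals $(I-\Pi_a)D_a^{-1/2}ND_b^{-1/2}$, so (2) follows from $a\ge\alpha$ and part 2 of Lemma 8. Finally,
$$\|D_a^{-1/2}T_{*i}\|^2=(\Pi_a)_{ii}/a_i\le r .$$

### A.3 Every solution gives an envelope

Let $(T,a,u)$ be the solution found, so $u\le r$. Since $M=M\Theta$,
$$M-TX=(I-T)X\Theta-(I-T)N\Theta-TN .$$
By (2) and part 3 of Lemma 8, $\|(I-T)X\Theta\|_{a,b}^2\le C_1^2kr$. By (3) and part 4, $\|(I-T)N\Theta\|_{a,b}^2\le C_1kr$. By (4) and part 2,
$$\|TN\|_{a,b}^2\le C_1k\sum_i\alpha_i\|D_a^{-1/2}T_{*i}\|^2\le C_1kr .$$
Projection onto a convex set containing $M$ cannot increase the distance to $M$. Therefore $\|M-L\|_{a,b}^2=O(kr)$.

We have $a_ib_j\ge m/k^2$ and $\sum_{i,j}a_ib_j\le3C_1m$. These give the first two claims of the theorem. For the third, $M_{ij}^2\le2L_{ij}^2+2(M_{ij}-L_{ij})^2$ implies
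$$m\sum_e\frac{P_e^2}{w_e}=\sum_{i,j}\frac{M_{ij}^2}{a_ib_j+L_{ij}}\le2\|L\|_1+2\|M-L\|_{a,b}^2=O(m+kr).$$
Lastly, Cauchy–Schwarz gives $\|M-L\|_1\le\sqrt{3C_1m}\,\|M-L\|_{a,b}=O(\sqrt{krm})$. ∎

## Appendix B. Analysis of the tests

### B.1 Proof of Theorem 2

Let $n\ge K\nu$ for a large constant $K$. Then $m'\ge k$, and with probability at least $0.9$ both the split and Theorem 5 succeed. Condition on the pilot and on $E$.

Put $\Delta=P-Q$. For $l=1,2$, the variable $(X^l_e-Y^l_e)/n'$ has mean $\Delta_e$ and variance $v_e\le(2P_e+|\Delta_e|)/n'$. With sums over $E$, define
$$\mu=\mathbb ES=\sum_e\frac{\Delta_e^2}{w_e},\qquad V=\sum_e\frac{v_e^2}{w_e^2}.$$
Independence and $v_e/w_e\le\sqrt V$ give
$$\operatorname{Var}S=\sum_e\frac{v_e^2+2v_e\Delta_e^2}{w_e^2}\le V+2\mu\sqrt V .$$
By the envelope bounds,
$$V\le\frac{k^2}{n'^2}\Big(8\sum_e\frac{P_e^2}{w_e}+2\mu\Big)=O\Big(\frac{k^2}{n^2}\Big(1+\frac{kr}m+\mu\Big)\Big)=O\Big(\frac{\epsilon^4(1+\mu)}{K^2}\Big).$$

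If $A=B$, then $\mu=0$ and $\operatorname{Var}S=O(\epsilon^4/K^2)$.

If $\|\Delta\|_1\ge\epsilon$, then (1) and Cauchy–Schwarz give $\mu\ge\epsilon^2/(16C_2)$, which is twice the threshold. In this case $V=O(\mu^2/K^2)$ and $\operatorname{Var}S=O(\mu^2/K)$.

In both cases Chebyshev's inequality bounds the error probability by $0.1$ for large $K$. The rank of $B$ was never used. ∎

### B.2 Proof of the upper bound in Theorem 3

Let $d=pk\ge K\sqrt r/\epsilon^2$. Here put $\Delta=A-B$ and $s=\|\Delta\Delta^\top\|_F^2$. The entries of $Z$ are independent, with means $\Delta_e\in[-p,p]$ and variances at most $2p$. We use the bounds
$$\|\Delta\|_F\le d,\qquad \sum_i\|\Delta_{i*}\|^4\le s,\qquad \sum_j\|\Delta_{*j}\|^4\le s .$$

*Variance.* Expand $S_4$ in the centered entries of $Z$. The resulting monomials are orthogonal, and each is indexed by a subset of a four-cycle. Up to constant factors, their squared coefficients sum as follows.

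- Four edges: at most $k^4$.
- Three edges: at most $k^2\|\Delta\|_F^2$.
- Two opposite edges: at most $\|\Delta\|_F^4$.
- Two adjacent edges: the coefficient for $(i,j),(i,j')$ is $(\Delta^\top\Delta)_{jj'}-\Delta_{ij}\Delta_{ij'}$. These terms and their transposed versions contribute $O(ks)$.
- One edge: the coefficient for $(i,j)$ is
$$(\Delta\Delta^\top\Delta)_{ij}-\Delta_{ij}\big(\|\Delta_{i*}\|^2+\|\Delta_{*j}\|^2-\Delta_{ij}^2\big).$$
The squares sum to $O\big(\|\Delta\Delta^\top\Delta\|_F^2+\sum_i\|\Delta_{i*}\|^6+\sum_j\|\Delta_{*j}\|^6\big)=O(s^{3/2})$.

A monomial with $l$ edges has variance at most $(2p)^l$. Since $p\le1\le d$,
$$\operatorname{Var}S_4=O(d^4+d^2s+ds^{3/2}).$$

*Mean.* Let $s_0=\epsilon^4d^4/(2r)$. Then $s_0\ge K^2d^2/2$, and the threshold is $s_0/4$. If $A=B$, the mean is zero and the variance is $O(s_0^2/K^4)$.

Suppose instead that $\|\Delta\|_1\ge\epsilon n$, so $\|\Delta\|_F\ge\epsilon d$. As $\Delta$ has rank at most $2r$,
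$$s\ge\|\Delta\|_F^4/(2r)\ge s_0 .$$
Every row and column has squared norm at most $d^2/k\le\|\Delta\|_F^2/(\epsilon^2k)$. By inclusion–exclusion,
$$\mathbb ES_4\ge s-\sum_i\|\Delta_{i*}\|^4-\sum_j\|\Delta_{*j}\|^4\ge s\Big(1-\frac{4r}{\epsilon^2k}\Big)\ge\frac s2 .$$
The variance is now $O(s^2/K)$. Chebyshev's inequality finishes both cases. ∎

## Appendix C. Proof of Lemma 6

Under independent signs, the observations have the product law with factors $(\mathsf Q_e^++\mathsf Q_e^-)/2$. Given $\Sigma$, their likelihood ratio against this law is $\prod_e(1+\Sigma_ef_e)$, where
$$f_e=\frac{\mathsf Q_e^+-\mathsf Q_e^-}{\mathsf Q_e^++\mathsf Q_e^-}$$
has mean zero and variance $\eta_e$. For an independent copy $\Sigma'$,
$$1+\chi^2=\mathbb E\prod_e(1+\eta_e\Sigma_e\Sigma'_e)=\sum_{F\subseteq[k]^2}\Big(\prod_{e\in F}\eta_e\Big)\Big(\mathbb E\prod_{e\in F}\Sigma_e\Big)^2 .$$
This is nondecreasing in each $\eta_e$. So we may replace all of them by $\tanh\theta$, where $\theta=2c_0\sqrt\rho/k$. Put $\gamma=\theta^2k^2/\rho=4c_0^2$, a small constant. Since $q\le3k/\rho$, we have $\theta^2q^2\le9\gamma/\rho\le1/2$.

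**Averaging over the columns.** Condition on the labels and row signs of both copies. Define the $\rho\times\rho$ matrix
$$R_{uv}=\sum_{i:\ \ell_i=u,\ \ell'_i=v}s_is'_i .$$
Its absolute row and column sums are at most $q$, so $\|R\|\le q$.

For $x=\pm1$ we have $1+x\tanh\theta=e^{\theta x}/\cosh\theta$. Each of the $k$ independent columns therefore contributes the factor $(\cosh\theta)^{-k}\,\mathbb Ee^{\theta y^\top Ry'}$, where $y,y'$ are uniform sign vectors.

Since $\cosh x\le e^{x^2/2}$, replacing $y$ and then $y'$ by standard Gaussian vectors can only increase this expectation. Thus
$$\mathbb Ee^{\theta y^\top Ry'}\le\det(I-\theta^2RR^\top)^{-1/2}\le\exp\Big(\frac{\theta^2\|R\|_F^2}{2(1-\theta^2q^2)}\Big).$$
With $\beta=k\theta^2/(1-\theta^2q^2)\le2\gamma\rho/k$, we obtain
$$1+\chi^2\le(\cosh\theta)^{-k^2}\,\mathbb Ee^{\beta\|R\|_F^2/2}. \tag{7}$$

**Averaging over the row signs.** Given the labels, the $R_{uv}$ are independent. If $R_{uv}$ is a sum of $g$ signs, then $\beta g\le\beta q\le6\gamma\le1/2$, and
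$$\mathbb Ee^{\beta R_{uv}^2/2}\le\exp\big(\beta g/2+\beta^2g(g-1)\big).$$
For $g\le1$ this is an equality. For $g\ge2$ it follows from the Gaussian bound $(1-\beta g)^{-1/2}\le\exp(\beta g/2+\beta^2g^2/2)$.

Let $J_i$ count the rows before $i$ that have the same pair of labels as row $i$. Multiplying over $u,v$ gives
$$\mathbb Ee^{\beta\|R\|_F^2/2}\le e^{\beta k/2}\,\mathbb Ee^{2\beta^2\sum_iJ_i}. \tag{8}$$

**Averaging over the labels.** Given the earlier labels, row $i$ receives any particular pair with probability at most $4/\rho^2$. So $J_i$ has conditional mean at most $4k/\rho^2$. Also $2\beta^2J_i\le2\beta^2q\le1$. Using $e^x\le1+2x$ on $[0,1]$, one row at a time,
$$\mathbb Ee^{2\beta^2\sum_iJ_i}\le\Big(1+\frac{16\beta^2k}{\rho^2}\Big)^k\le e^{64\gamma^2}. \tag{9}$$

Finally, $\log\cosh\theta\ge\theta^2/2-\theta^4/12$, so
$$\frac{\beta k}2-k^2\log\cosh\theta\le k^2\theta^4q^2+\frac{k^2\theta^4}{12}\le10\gamma^2 .$$
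Together with (7)–(9), this gives $1+\chi^2\le e^{74\gamma^2}$. For small $c_0$, the total variation distance is at most $0.1$. ∎

## Appendix D. The lower bound for count models

Let $\mathsf P_x$ denote $\mathrm{Poi}(x)$ or $\mathrm{Bin}(t,x/t)$. Let $x\ge\lambda$ be a possible entry of $A$, so that $x\le t/2$ in the Binomial case. For signs $\sigma,\sigma'$, direct summation gives
$$\sum\frac{\mathsf P_{x+\sigma\delta\lambda}\,\mathsf P_{x+\sigma'\delta\lambda}}{\mathsf P_x}=\exp\Big(\frac{\sigma\sigma'\delta^2\lambda^2}x\Big)\quad\text{or}\quad\Big(1+\frac{\sigma\sigma'\delta^2\lambda^2}{x(t-x)}\Big)^t,$$
respectively. Write $\bar{\mathsf P}_x=(\mathsf P_{x+\delta\lambda}+\mathsf P_{x-\delta\lambda})/2$. In both cases,
$$1+\chi^2(\mathsf P_{x\pm\delta\lambda}\|\mathsf P_x)\le e^{2\omega},\qquad 1+\chi^2(\bar{\mathsf P}_x\|\mathsf P_x)\le\cosh2\omega\le e^{2\omega^2}. \tag{10}$$

### D.1 Proof of Lemma 7

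If $\varphi>1/2$, multiply the second bound in (10) over all entries.

Now let $\varphi\le1/2$. Cells are independent under both $\mathsf N$ and $\mathsf I$, so consider one cell, with $g$ entries. The definitions give
$$gh\le1/4,\qquad g\lambda\le\varphi/4,\qquad\lambda\le1/16 .$$
Let $\mathsf L_0,\mathsf H_0$ be the laws of the cell's observations when $B=A$ and the cell is light or heavy. Let $\mathsf L_1,\mathsf H_1$ be the corresponding perturbed laws, and put $\mathsf M_i=(1-\varphi)\mathsf L_i+\varphi\mathsf H_i$. By (10), both $\chi^2(\mathsf L_1\|\mathsf L_0)$ and $\chi^2(\mathsf H_1\|\mathsf H_0)$ are at most $e^{2g\omega^2}-1\le4g\omega^2$. Since $\mathsf M_0\ge\varphi\mathsf H_0$,
$$\chi^2(\mathsf M_1\|\mathsf M_0)\le2\sum\frac{(\mathsf L_1-\mathsf L_0)^2}{\mathsf M_0}+8\varphi g\omega^2. \tag{11}$$
Split the sum according to the total count $U$ of $X$ and $Y$ in the cell.

*Outcomes with $U\ge2$.* Under $\mathsf H_0$, the mean of $U$ is at most $2gh(1+\varphi)\le3/4$, so $\mathsf H_0(U=0)\ge1/4$. Heavy means are $1+1/\varphi$ times the light ones. The Poisson and Binomial formulas then give, at every outcome,
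$$\frac{\mathsf H_0}{\mathsf L_0}\ge(1+1/\varphi)^U\,\mathsf H_0(U=0).$$
For $U\ge2$, this implies $\mathsf M_0\ge\mathsf L_0/(4\varphi)$. These outcomes contribute at most $16\varphi g\omega^2$ to the sum in (11).

*Outcomes with $U\le1$.* Here we use $\mathsf M_0\ge\mathsf L_0/2$. The likelihood ratio is $\mathsf L_1/\mathsf L_0=\prod_e\psi(Y_e)$, where $\psi=\bar{\mathsf P}_\lambda/\mathsf P_\lambda$.

The second derivative of $x\mapsto\mathsf P_x(y)$ is a second difference of a probability mass function, multiplied by a factor at most one. Its absolute value is therefore at most $2$, and so $|\bar{\mathsf P}_\lambda(y)-\mathsf P_\lambda(y)|\le\delta^2\lambda^2$. Since $\mathsf P_\lambda(0)\ge1/2$ and $\mathsf P_\lambda(1)\ge\lambda/2$,
$$|\psi(0)-1|\le2\lambda\omega,\qquad|\psi(1)-1|\le2\omega .$$
If $Y$ has no count in the cell, the likelihood ratio is $1+O(g\lambda\omega)$. If it has one count, the ratio is $1+O(\omega)$, and this event has $\mathsf L_0$-probability at most $g\lambda$. These outcomes contribute $O(g\lambda\omega^2)=O(\varphi\omega^2)$.

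Thus $\chi^2(\mathsf M_1\|\mathsf M_0)=O(\varphi g\omega^2)$. The cell sizes sum to $k^2$, so multiplying over cells proves the lemma. ∎

### D.2 Proof of Theorem 1

Take $\rho=\lfloor r/2\rfloor$ and $\delta=200\epsilon$. For Poisson and Binomial parameters, take $\lambda=n/(100k^2)$. For distribution matrices, take $\lambda=100n/k^2$ and first generate Poisson observations. With $\Sigma$ independent of $A$, compare the hypotheses
$$B=A\qquad\text{and}\qquad B=A+\delta\lambda\Sigma .$$
All these matrices are nonnegative and have rank at most $r$.

**The hypotheses are close.** Suppose $n\le c\nu$ with $c$ small. We have $\varphi=\Theta(m/(kr))$ and $\omega=\Theta(n\epsilon^2/k^2)$. The exponent in Lemma 7 is therefore $O(c^2)$, so $\mathsf N$ and $\mathsf I$ are within total variation $0.1$.

Since $m\ge n$, we also have $n^2\le c^2k^2\epsilon^{-4}(1+kr/n)$. Treating $n\ge kr$ and $n<kr$ separately gives $n\le2c^{2/3}k\sqrt r/\epsilon^2$. Hence $\omega=O(c^{2/3}\sqrt\rho/k)$.

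Condition on $A$ and let $\mathsf Q_e^\pm=\mathsf P_{A_e\pm\delta\lambda}$. By the triangle inequality for Hellinger distance and (10),
$$\eta_e\le\sum\Big(\sqrt{\mathsf Q_e^+}-\sqrt{\mathsf Q_e^-}\Big)^2\le2\sum_\pm\chi^2(\mathsf Q_e^\pm\|\mathsf P_{A_e})\le4(e^{2\omega}-1)=O(\omega).$$
So Lemma 6 applies for small $c$. It puts the second hypothesis within $0.1$ of $\mathsf I$, and hence within $0.2$ of the first.

**The hypotheses are valid instances.** The quantity $\|A\|_1-\lambda k^2$ is nonnegative with mean at most $\lambda k^2$. With probability at least $0.98$ it is at most $50\lambda k^2$, and then both $\|A\|_1$ and $\|B\|_1$ lie in $[\lambda k^2/2,\,100\lambda k^2]$. Under the second hypothesis, $\|A-B\|_1=\delta\lambda k^2$. For Poisson and Binomial parameters, the masses are therefore at most $n$ and the distance is $2\epsilon n$.

For distribution matrices, normalize $A$ and $B$. The entries of $\Sigma$ are uncorrelated, so $|\sum_e\Sigma_e|\le k^2/2$ except with probability $4/k^2\le0.01$. Under the second hypothesis we then have
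$$\Big\|\frac A{\|A\|_1}-\frac B{\|B\|_1}\Big\|_1\ge\frac{\|A-B\|_1-\big|\|A\|_1-\|B\|_1\big|}{\|A\|_1}\ge\frac\delta{200}=\epsilon .$$
The total counts of $X$ and $Y$ are Poisson with means at least $100m$ and $50n$. Except with probability $0.01$, they supply $m$ and $n$ independent samples from the two normalized matrices.

In each model, the exceptional events have total probability at most $0.04$ under either hypothesis. A successful test would have acceptance probabilities that differ by at least $1/3-0.08>0.2$. This contradicts the total variation bound. ∎

**Remark.** For $r\ge3$, we may take $\rho=\lfloor r/3\rfloor$ instead. Entrywise, $B=(A-\lambda)+\lambda(1+\delta\Sigma)$, and these two nonnegative matrices have at most $\rho$ and $2\rho$ distinct rows. So Theorem 1 holds even when both distributions are mixtures of $r$ product distributions, as in topic models.
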